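# A Trichotomy for Integer Bound Propagation on Piecewise-Linear Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Bound propagation on integer intervals can take a number of steps that is exponential in the size of its input. Bordeaux, Katsirelos, Narodytska and Vardi showed that its fixpoint problem is NP-complete for linear constraints. They also found a polynomial class, and a class at least as hard as mean-payoff games. This paper classifies the problem for piecewise-linear constraints.

We consider bound(R) consistency for any finite language that contains the constraints $\pm x\pm y\ge c$ and whose members are and/or combinations of linear inequalities, with fixed coefficients and arbitrary right-hand sides written in binary. For every such language the fixpoint problem is *in P, Turing-equivalent to mean-payoff games, or NP-complete*. Three decidable properties determine the case, and the NP-complete case is the one in which at least two of them fail. In particular, unit linear constraints remain polynomial together with reification and task disjunctions, but become NP-complete together with max.

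## 1. Introduction and Overview of the Main Results

A constraint solver narrows the intervals of its variables, one constraint at a time, until no constraint can narrow them further. The outcome is the greatest common fixpoint of the propagators. When the intervals are large the iteration may be too slow, and one would like to compute its outcome directly. Bordeaux, Katsirelos, Narodytska, and Vardi (2011) proved that this cannot always be done in polynomial time unless P = NP.

A solver designer therefore needs to know for which *combinations* of constraints it can be done. Models mix linear inequalities with disjunctions, reification, maxima and absolute values. We answer the question for such mixtures.

### 1.1 Disjunctions and Slow Convergence

Consider the system
$$x<y,\qquad (y\le x\ \text{ or }\ y\le 5),\qquad x,y\in[0,10^8].$$
The upper bounds fall by one unit per round. Unlike a negative cycle of difference constraints, this system does not fail: the second disjunct eventually takes over, and propagation stops at $x\in[0,4]$, $y\in[1,5]$. This change of regime happens only once, and we shall see that such changes are harmless.

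A maximum of two variables behaves differently, because either argument can take over many times. Consider the step that sorts two numbers so that $x\ge y$ and then replaces them by $\max(x-c,y)$ and $\min(x,y+c)$. Starting from $(6,0)$ we obtain:

| $c$ | sorted input | output |
|---|---|---|
| 4 | $(6,0)$ | $(2,4)$ |
| 2 | $(4,2)$ | $(2,4)$ |
| 1 | $(4,2)$ | $(3,3)$ |

Logarithmically many steps thus divide by two, although no coefficient appears in them. Max constraints can reproduce the rounding that makes linear constraints hard.

### 1.2 Prior Complexity Results on Fixpoint Computation

The known results concern particular languages.

- Bordeaux et al. (2011) derive NP-completeness for two-variable inequalities with unbounded coefficients from a theorem of Lagarias (1985). They solve the case of unit coefficients by Linear Programming, and ask what happens for other bounded coefficients. Linear Programming also handles continuous linear constraints (Belotti, Cafieri, Lee, & Liberti, 2010).
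- De Vlas (2024) gives a polynomial algorithm for the integer feasibility of inequalities $q^sx-q^ty\le c$, for fixed $q$.
- Bordeaux et al. reduce the Max-Atom problem (Bezem, Nieuwenhuis, & Rodríguez-Carbonell, 2008) to propagation for max and unit linear constraints. They describe the two problems as equivalent, but prove only this direction.
- In static analysis, interval equations whose intersections are with constants can be solved in polynomial time (Leroux & Sutre, 2007; Gawlitza et al., 2009). These algorithms exploit the fact that a monotone iteration passes each constant threshold once. Section 4.1 builds on that idea.

### 1.3 Main Results

Our languages are finite, contain $\pm x\pm y\ge c$, and fix the coefficients of each inequality while leaving its right-hand side to the input. Informally, such a language is:

- *unit* if its inequalities have unit coefficients, even after variables are eliminated inside a constraint;
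- *single-base* if each inequality has at most two variables and all coefficient ratios are powers of one integer;
- *switch-free* if no propagated bound is locally the maximum of two affine functions with incomparable gradients.

Theorem 1 states that bound(R) fixpoint computation is NP-complete whenever two of these properties fail. If only the third fails, it is equivalent to mean-payoff games. In all other cases it is polynomial. The table gives examples.

| Constraints added to $\pm x\pm y\ge c$ | Failing properties | Complexity |
|---|---|---|
| unit inequalities, reified or not; task disjunctions; $y=\max(x,0)$ | single-base | P |
| $\pm x\pm 2y\ge c$, reified or not; task disjunctions | unit | P |
| max, min, absolute value | switch-free | mean-payoff games |
| $x+y+w\ge c$ and max | single-base, switch-free | NP-complete |
| $x-2y\ge c$ and max | unit, switch-free | NP-complete |
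| $2x-3y\ge c$ alone, or $x+y-2w\ge c$ alone | unit, single-base | NP-complete |

Two questions left by Bordeaux et al. are special cases. Bounding the coefficients does not give fixed-parameter tractability unless P = NP. The equivalence with Max-Atom holds when the unit constraints have two variables, and fails when they have three unless NP = coNP.

### 1.4 Outline

**Section 2** gives the definitions and states the theorem. **Section 3** proves the NP-hardness results. **Section 4** gives the algorithms and the equivalence with Max-Atom. **Section 5** concludes.

## 2. Formal Background

All numbers are written in binary, and "polynomial" refers to the length of this encoding. Vectors are compared coordinatewise.

### 2.1 Constraint Languages

**Definition 1 (Template, language)** *A template of arity $k$ consists of nonzero vectors $a_1,\dots,a_t\in\mathbb Z^k$, its* atoms, *and a family of nonempty subsets of $\{1,\dots,t\}$, its* terms. *Every atom belongs to a term, and no term contains another. For $c\in\mathbb Z^t$ the template defines the relation*
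$$R_c=\bigcup_{T\text{ a term}}\{x\in\mathbb R^k:\ a_l\cdot x\ge c_l\text{ for all }l\in T\}.$$
*A* language *$\Gamma$ is a finite set of templates that includes the* basic *constraints $\pm x\ge c$ and $\pm x\pm y\ge c$.*

Every and/or combination of inequalities takes this form once it is put in disjunctive normal form and the subsumed terms are removed. A CSP over $\Gamma$ has integer variables with finite initial intervals. Each constraint applies some $R_c$ to distinct variables, and $c$ is part of the input. We assume that every variable occurs in a constraint.

### 2.2 Propagators and Fixpoints

A box on $k$ variables is encoded by the vector
$$z=(x_1^+,\dots,x_k^+,-x_1^-,\dots,-x_k^-).$$
Let $\sigma(x)=(x,-x)$, so that the box is $\{x:\sigma(x)\le z\}$. For a coordinate $j$, we write $\bar j$ for the other coordinate of the same variable. Thus $\sigma_{\bar j}=-\sigma_j$.

The *bound functions* of a constraint are
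$$f_j(z)=\max\{\sigma_j(x):\ x\in R_c,\ \sigma(x)\le z\},\qquad \max\emptyset=-\infty .$$
They are nondecreasing and satisfy $f_j(z)\le z_j$. The bound(R) consistency propagators are the updates $z_j:=\lfloor f_j(z)\rfloor$.

A nonempty common fixpoint of a CSP is therefore an integer vector $z$, below the initial one, such that
$$z_j\le f_j(z)\qquad\text{for every constraint and each of its coordinates }j.\tag{1}$$
We call $j$ the *head* of this inequality. By monotonicity, the solutions of (1) are closed under coordinatewise maximum. If there is a solution, there is thus a greatest one, denoted $z^*$. Every integer solution of the CSP gives a one-point fixpoint.

**Decision Problem 1 (Fix($\Gamma$))**
*INPUT: a CSP over $\Gamma$.*
*QUESTION: is the greatest common fixpoint of its bound(R) consistency propagators nonempty?*

### 2.3 Characterising the Propagators by Inequalities

For a term $T$, consider the cone of pairs $(\lambda,\alpha)\ge0$ such that
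$$\sum_{l\in T}\lambda_la_l=\sum_{j=1}^{2k}\alpha_j\sigma_j ,$$
where $\sigma_j$ is viewed as a signed unit vector. The cone is generated by its nonzero elements of minimal support, which we call *rays*. Up to scaling they are rational and finite in number, and they do not depend on $c$.

Every linear dependence among the vectors in the support of a ray is a multiple of that ray. Otherwise a suitable multiple of the dependence could be subtracted to shrink the support. The rays with $\lambda=0$ are the *trivial* ones, $\alpha=e_j+e_{\bar j}$. Each single atom also gives a ray.

By Farkas' lemma, the box $z$ meets the polyhedron of $T$ if and only if
$$\alpha\cdot z\ge\lambda\cdot c\quad\text{for every ray of }T.\tag{2}$$
In that case $T$ is *alive* at $z$. Requiring $\sigma_j(x)\ge s$ in addition amounts to replacing $z_{\bar j}$ by $\min(z_{\bar j},-s)$. Hence
$$f_j(z)=\max_{T\text{ alive at }z}\ \ \min_{\substack{(\lambda,\alpha)\text{ ray of }T\\ \alpha_{\bar j}>0}}\ \frac{\sum_{m\ne\bar j}\alpha_mz_m-\lambda\cdot c}{\alpha_{\bar j}}.\tag{3}$$
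The affine functions in (3) are the *pieces* of $f_j$. This formula allows (1) to be checked in polynomial time, so Fix($\Gamma$) is in NP.

### 2.4 The Classification

The *ratios* of $\Gamma$ are the quotients of the absolute values of two nonzero coefficients of the same atom.

**Definition 2** *A language $\Gamma$ is:*

- unit *if, in every ray $(\lambda,\alpha)$, the nonzero entries of $\alpha$ are equal;*
- single-base *if every atom has at most two nonzero coefficients, and all ratios have the form $q^e$, $e\in\mathbb Z$, for one integer $q\ge1$;*
- switch-free *if no constraint over $\Gamma$ has a switch. A* switch *is a point $p\in\mathbb R^{2k}$ near which some $f_j$ equals $\max(L,L')$, where $L,L'$ are affine, $L(p)=L'(p)$, and $\nabla L-\nabla L'$ has both a positive and a negative entry.*

The first two properties are checked by inspection. The existence of a switch is a first-order statement over $(\mathbb R,+,<)$, because a real witness $c$ can be replaced by a rational one and then scaled to an integer one. So all three are decidable.

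**Theorem 1** *Let $\Gamma$ be a language in the sense of Definition 1.*

1. *If $\Gamma$ is switch-free, and is unit or single-base, then the greatest fixpoint can be computed in polynomial time.*
2. *If $\Gamma$ is unit and single-base but not switch-free, then Fix($\Gamma$) is equivalent to solving mean-payoff games under polynomial-time Turing reductions.*
3. *If at least two of the three properties fail, then Fix($\Gamma$) is NP-complete. Moreover, it is NP-hard to distinguish CSPs that have an integer solution from CSPs whose greatest fixpoint is empty.*

**Example 1** The constraint $w=\max(x,y)$ has a switch at the box $x,y\in[-1,1]$, $w\in[-2,2]$. Near this box the new upper bound of $w$ is $\max(x^+,y^+)$. The constraint $w=|x|$ has a similar switch, given by $\max(x^+,-x^-)$.

**Example 2** In a switch, $L$ and $L'$ are pieces of two different terms, since the minimum in (3) never exceeds any piece of its own term. Neither is constant, and neither is $z_j$, because $f_j\le z_j$. So there is no switch if, for each $j$, at most one term has a piece other than $z_j$ and constants. This covers linear inequalities and equations, reified inequalities, task disjunctions $x-y\ge c\vee y-x\ge c'$, and $y=\max(x,0)$.

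**Example 3** The conjunction $x+y+w\ge c\wedge x-y\ge c'$ is not unit, since adding its atoms gives $2x+w$. As a single constraint it makes the fixpoint problem NP-complete. As two separate constraints it leaves the problem polynomial.

The single-base property passes from atoms to rays.

**Lemma 1** *Suppose that every atom has at most two nonzero coefficients. Then in every ray $\alpha$ has at most two nonzero entries, and if it has two, their quotient is a product of ratios.*

**Proof.** Let $V$ be the set of variables occurring in the support of the ray. The support is a minimal dependent family, so it has at most $|V|+1$ vectors. By minimality, its two-variable atoms form a connected graph on $V$, which takes at least $|V|-1$ of these vectors.

If $\alpha$ has at least two nonzero entries, it therefore has exactly two, the graph is a tree, and there are no other vectors. Each variable must occur in at least two vectors in order to cancel. So the tree is a path, possibly a single vertex, with the two entries of $\alpha$ at its ends. Cancelling along the path gives the quotient. $\square$

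## 3. Intractable Languages

This section proves part 3 of Theorem 1. We call $\Gamma$ *hard* if the distinction stated there is NP-hard.

### 3.1 Implementing Rules on Upper Bounds

A *rule* is an inequality $Dv_0\le F(v_1,\dots,v_s)$, where $D$ is a positive integer and $F$ is nondecreasing.

**Definition 3 (Implementation)** *$\Gamma$ implements a rule if, given $M$, one can build in polynomial time a CSP on $v_0,\dots,v_s\in[-M,M]$ and fresh variables that is:*

- sound: *in every nonempty fixpoint, the upper bounds $v_i^+$ satisfy the rule;*
- complete: *every integer point of $[-M,M]^{s+1}$ that satisfies the rule with equality extends to an integer solution.*

In a fixpoint, a constraint $x-y\le c$ gives $x^+-y^+\le c$. The rules $v_0\le v_1+c$ and $v_0\le\min(v_1,v_2)$ are thus always implemented. An equation $x=\pm y$ ties the two intervals together exactly, so we may copy and negate variables freely.

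Implementations can be composed by sharing variables. Soundness is preserved by monotonicity. Completeness is preserved when the intermediate values are integers. In all our constructions these values have polynomially many bits, and we take $M$ large enough to contain them.

**Observation 1** *Let $T$ be a subset of a term $T_0$. On any given box, the conjunction of the inequalities $a_l\cdot x\ge0$, $l\in T$, can be posted as one constraint.*

Indeed, choose $c_l$ so large for $l\notin T_0$ that these atoms are false on the box. This removes every other term. Then choose $c_l$ so small for $l\in T_0\setminus T$ that these atoms are true on the box.

In particular we can post a single atom, fix some of its variables to 0, and negate others. If $A_0,\dots,A_s$ are the absolute values of some of its nonzero coefficients, we obtain the rule
$$A_0v_0\le A_1v_1+\dots+A_sv_s.\tag{4}$$
It is sound because $v_0^+$ has a real support in the box, and in that support $v_i\le v_i^+$.

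### 3.2 NP-hardness from Two Coprime Coefficients

**Proposition 1** *Let $P,Q\ge2$ be coprime. If $\Gamma$ implements $Pv_0\le Qv_1$ and $Qv_0\le Pv_1$, then $\Gamma$ is hard.*

**Proof.** The two rules together impose $Pu'=Qu$ on upper bounds. A chain $w=u_0$, $Pu_{i+1}=Qu_i$ for $0\le i<a$, has an integer solution exactly when $P^a\mid w$. So we can impose $P^a\mid w$, and likewise $Q^b\mid w$, for polynomially bounded $a$ and $b$.

We reduce from Subset Sum, with positive weights $s_1,\dots,s_r$ and target $0\le S\le\sum_i s_i$. Choose the least $b$ with $Q^b>\sum_i s_i$, and the least power $B$ of $P$ with $B>Q^b$. As $B$ is invertible modulo $Q^b$, we can compute $0<G_i<Q^b$ with $G_iB^i\equiv s_i\pmod{Q^b}$. For $i=1,\dots,r$, impose
$$B^{i+1}\mid t_{i+1},\qquad 0\le t_i-t_{i+1}\le G_iB^i,$$
$$B^{i+1}\mid t'_{i+1},\qquad G_iB^i\le t_i-t'_{i+1}\le B^{i+1}.$$
Finally impose $t_{r+1}=0$, $w=t_1-S$ and $Q^b\mid w$.

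The upper bounds of a nonempty fixpoint satisfy all these conditions. By the first line, the residue of $t_i$ modulo $B^{i+1}$ is $t_i-t_{i+1}$, and it is at most $G_iB^i$. By the second line, it is either 0 or at least $G_iB^i$. Hence $t_1=\sum_i\xi_iG_iB^i$ with $\xi_i\in\{0,1\}$. It follows that $\sum_i\xi_is_i\equiv S\pmod{Q^b}$. Both sides lie in $[0,Q^b)$, so they are equal.

Conversely, suppose that $\sum_i\xi_is_i=S$. Then $t_i=\sum_{l\ge i}\xi_lG_lB^l$ and $t'_{i+1}=t_{i+1}-(1-\xi_i)B^{i+1}$ satisfy all the conditions. By completeness they extend to an integer solution. $\square$

### 3.3 Languages That Are Neither Unit nor Single-Base

A non-unit ray may arise only after variables are eliminated, as in Example 3. To use it, we must ensure that the eliminated variables can take integer values. A smallest such ray has this property.

**Lemma 2** *If $\Gamma$ is not unit, it implements $Pv_0\le Qv_1$ and $Qv_0\le Pv_1$ for some coprime $P>Q\ge1$.*

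**Proof.** Among the non-unit rays, choose $(\lambda,\alpha)$ with $T=\operatorname{supp}\lambda$ of least size. Let $A$ be the matrix with rows $a_l$, $l\in T$, and let $\rho=\lambda A$. The support of $\alpha$ does not contain that of a trivial ray, so the nonzero entries of $\alpha$ are the nonzero $|\rho_i|$. Number the variables so that $|\rho_1|/|\rho_2|=P/Q>1$, in lowest terms.

Let $J=\{i:\rho_i=0\}$, and let $A_J$ be the corresponding set of columns. A row vector $\mu$ with $\mu A_J=0$ gives a dependence on the support of the ray, so it is a multiple of $\lambda$. The columns of $A_J$ therefore span $\lambda^\perp$. Choose a basis $J'\subseteq J$, of size $|T|-1$.

Post $Ax\ge0$ by Observation 1, and fix all variables outside $J'\cup\{1,2\}$ to 0. Every real solution satisfies $\rho_1x_1+\rho_2x_2\ge0$. After suitable negations this gives soundness for either rule, as for (4).

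For completeness, let $x_1,x_2$ be integers with $\rho_1x_1+\rho_2x_2=0$. Then $A_1x_1+A_2x_2\in\lambda^\perp$, so there are real values $x_i$, $i\in J'$, with $Ax=0$. We show that each is an integer.

Fix $i\in J'$. The vectors $\mu$ with $\mu A_{J'\setminus\{i\}}=0$ form a plane that contains the strictly positive vector $\lambda$. The plane thus contains a nonzero $\mu\ge0$ with a zero entry. This $\mu$ is not a multiple of $\lambda$, so $(\mu A)_i\ne0$.

Together with the positive and negative parts of $\mu A$, the vector $\mu$ forms a ray. Indeed, any element of the cone supported inside it has its first component in the plane and has the same zero entry, so it is a multiple. By the choice of $T$, this ray is unit. The equation $\mu Ax=0$ therefore expresses $x_i$ as a combination of $x_1$ and $x_2$ with coefficients in $\{0,\pm1\}$. $\square$

**Proposition 2** *A language that is neither unit nor single-base is hard.*

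**Proof.** *Case 1: the ratios are not all powers of one integer.* If some ratio greater than 1 is not an integer, then (4) and Proposition 1 apply directly.

Otherwise there are integer ratios $n_1,n_2\ge2$ whose vectors of prime exponents are not proportional. Choose $b/a$, with $a,b\ge1$, strictly between two of the quotients $v_p(n_1)/v_p(n_2)\in[0,\infty]$, where $v_p$ is the exponent of the prime $p$. Then neither of $n_1^a$ and $n_2^b$ divides the other. Using (4), with all multiplications before all divisions, we implement $n_1^av_0\le n_2^bv_1$ and $n_2^bv_0\le n_1^av_1$. In lowest terms these are the rules of Proposition 1.

*Case 2: the ratios are all powers of one integer.* As $\Gamma$ is not single-base, some atom has three nonzero coefficients, with absolute values $A_0\mid A_1\mid A_2$. The rules
$$(A_2/A_0)\,v_0\le w_0,\qquad A_0w_0\le A_1w_1+A_2v_2,\qquad w_1\le(A_2/A_1)\,v_1$$
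are instances of (4). Together they implement $v_0\le v_1+v_2$.

Take $P$ and $Q$ from Lemma 2. If $Q\ge2$, Proposition 1 applies. If $Q=1$, we can divide by $P$, and the rules
$$P^2v_0\le w,\qquad w\le(P^2-D)v_0+Ev_1$$
implement $Dv_0\le Ev_1$ for $(D,E)=(2,3)$ and $(3,2)$. Proposition 1 applies again. $\square$

### 3.4 Languages with a Switch

A switch is a local feature, but scaling the right-hand sides enlarges it as much as we need.

**Lemma 3** *If $\Gamma$ has a switch and is unit or single-base, it implements $v_0\le\max(v_1,v_2)$.*

**Proof.** The ratios generate a multiplicative group $\{q^i:i\in\mathbb Z\}$ for some integer $q$, with $q=1$ if $\Gamma$ is unit. Multiplication and division by any fixed power of $q$ are implemented by (4), multiplications first. By Definition 2 or Lemma 1, all nonzero gradient entries of pieces are powers of $q$, say between $q^{-e}$ and $q^e$. Let $k$ be the arity of the constraint with the switch, and put $N=q^{(k+1)e}$.

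Let $f_j=\max(L,L')$ near $p$, for the right-hand sides $c$. We may take $p$ rational, by moving it within the hyperplane $L=L'$. Either both gradients are 0/1 vectors, or each has at most one nonzero entry. As they are incomparable, there is a coordinate $m_1$ on which only $L$ depends, with slope $g_1$. There is likewise a coordinate $m_2$ on which only $L'$ depends, with slope $g_2$.

Put $\tau=f_j(p)$, and replace $c$ by $\Lambda c$ for a positive integer $\Lambda$. The new bound function satisfies
$$f_j(\Lambda p+s_1e_{m_1}+s_2e_{m_2})=\Lambda\tau+\max(g_1s_1,g_2s_2)\tag{5}$$
on a range of $s_1,s_2$ proportional to $\Lambda$. Choose $\Lambda=O(M)$ so that (5) holds for $|s_i|\le Nq^eM$. Choose it also so that $\Lambda\tau$, the entries of $\Lambda p$ and the constant terms of all pieces are integer multiples of $N$.

Post $R_{\Lambda c}$ on fresh variables $x$, together with the basic constraints
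$$\sigma_{m_i}(x)\le\Lambda p_{m_i}+s_i\ \ (i=1,2),\qquad \sigma_m(x)\le\Lambda p_m\ \ (m\ne m_1,m_2),\qquad s_0+\Lambda\tau\le\sigma_j(x).$$
Add the rules $s_i\le(N/g_i)v_i$ for $i=1,2$, and $Nv_0\le s_0$. Soundness follows from (1), (5) and monotonicity.

For completeness, let $v_0=\max(v_1,v_2)$, and give the $s_i$ the values that make these three rules equalities. Let $z$ be the box on the left of (5). We need an integer point of $R_{\Lambda c}$ in $z$ with $\sigma_j(x)=f_j(z)$.

Fix the variable of $j$ accordingly. Then fix each other variable in turn to its largest feasible real value. The box meets $R_{\Lambda c}$ after every step. By (3), each value chosen is, up to sign, a piece evaluated at the current box. The coordinates of $z$ are multiples of $N/q^e$, and each of the $k$ steps loses at most a factor $q^e$ of divisibility. All the values are therefore integers. $\square$

We now develop the example of Section 1.1. The construction evens out values pairwise, in the manner of balancing networks (Aspnes, Herlihy, & Shavit, 1994).

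**Lemma 4** *If $\Gamma$ implements $v_0\le\max(v_1,v_2)$, it implements $Dv_0\le Ev_1$ for all fixed integers $1\le E<D$.*

**Proof.** We write a straight-line program using max, min and addition of constants. A *$c$-step* on two registers first sorts them so that $x\ge y$. It then replaces them by $\max(x-c,y)$ and $\min(x,y+c)$.

The result is $(x-c,y+c)$ if $x-y\ge c$, and $(y,x)$ otherwise. So the sum is preserved, both values stay in $[y,x]$, and a difference of at most $2c$ becomes at most $c$. The steps $c=2^{\lceil\log_2M\rceil},\dots,2,1$ thus bring two integers of $[-M,M]$ within 1 of each other. We call this *balancing* them.

Start with $D$ registers, of which $E$ hold $v_1$ and the rest hold 0. In each round, sort the registers and balance the largest with the smallest. At the end, require $v_0$ to be at most every register. The program is monotone and preserves the sum, so $Dv_0^+\le Ev_1^+$ in every nonempty fixpoint.

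Suppose now that $Dv_0=Ev_1$. The mean of the registers $x_1,\dots,x_D$ is then the integer $v_0$. Let $\Phi=\sum_i(x_i-v_0)^2$. If $\Phi>0$, the largest and smallest registers differ by some $\delta\ge2$, and $\Phi\le D\delta^2$. One round lowers $\Phi$ by at least $(\delta^2-1)/2\ge3\Phi/(8D)$. After $O(D\log(DM))$ rounds all registers equal $v_0$, which gives completeness. $\square$

**Proposition 3** *If $\Gamma$ has a switch and has exactly one of the properties unit and single-base, then $\Gamma$ is hard.*

**Proof.** We first implement $v_0\le rv_1$ for some integer $r\ge2$. If $\Gamma$ is unit but not single-base, some atom has three nonzero coefficients of equal absolute value, and (4) gives $r=2$. If $\Gamma$ is single-base but not unit, Lemma 1 shows that some ratio is an integer $r\ge2$, and (4) applies.

Lemmas 3 and 4 give $3v_0\le2v_1$. They also give $2rv_0\le3w$, which together with $w\le rv_1$ implements $2v_0\le3v_1$. Proposition 1 applies. $\square$

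Propositions 2 and 3 cover every way in which two properties can fail. This proves part 3 of Theorem 1.

### 3.5 A Comment on Other Propagators

The positive instances of our reductions have integer solutions. Hardness therefore holds for every correct filtering that is at least as strong as bound(R) consistency, including bound(Z) consistency.

For max with unit linear constraints, Lemma 3 is not needed. The proof uses only $w^+\le\max(x^+,y^+)$ for the plain constraint $w=\max(x,y)$. So it also applies to the simplified max propagators of Bordeaux et al. (2011).

## 4. Tractable Languages and the Max-Atom Problem

The algorithms have two layers. The first applies to every language and reduces the problem to regions in which (3) has a simple form. The second solves the problem in one such region.

### 4.1 Reduction to a Single Cell

The *walls* of a constraint are the following inequalities:

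- those of (2) with $\alpha\ne0$;
- the inequalities $L(z)\ge L'(z)$, for pieces $L,L'$ such that $\nabla L-\nabla L'$ is nonnegative and nonzero.

A constraint has a bounded number of walls. Each can be written $g\cdot z\ge\gamma$, with $g$ in a fixed finite set of nonnegative nonzero integer vectors. Once a wall is false, it stays false as $z$ decreases.

A *cell* is a set of points on which all walls have prescribed truth values. Cells are convex, and the set of alive terms is constant on each. A *window* is a nonempty set $[a,b]$ of integer vectors that lies in one cell of every constraint and on which all bound functions are finite.

For a set $H$ of coordinates, let $S_H$ consist of the inequalities (1) whose head is in $H$.

**Decision Problem 2 (Window($\Gamma$))**
*INPUT: a CSP over $\Gamma$, a window $[a,b]$, and a set $H$ of coordinates.*
*QUESTION: does $S_H$ have a solution in $[a,b]$?*

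Call $b$ *safe* if every nonempty fixpoint lies below it. If $b$ is safe and $[a,b]$ contains no fixpoint, then propagation must leave the window. The difficulty is to find out in which coordinate it does so.

**Lemma 5** *Let $b$ be safe and below the initial box, and suppose that the window $[a,b]$ contains no solution of (1). With polynomially many calls to Window($\Gamma$), one can find a safe $b'\le b$ with $b'_u<a_u$ for some $u$.*

**Proof.** We maintain a safe $b$ and a set $H$ such that $S_H$ has no solution in $[a,b]$. Initially $H$ contains all coordinates.

Pick $u\in H$. If $S_{H\setminus\{u\}}$ has no solution in $[a,b]$, remove $u$ from $H$. Otherwise find by binary search the least value $\tau$ of $y_u$ among its solutions $y\in[a,b]$, and let $y$ attain it.

Every nonempty fixpoint $z$ has $z_u<\tau$. Suppose not. Then $\max(y,z)$ lies in $[a,b]$. It satisfies $S_{H\setminus\{u\}}$ because both $y$ and $z$ do. It satisfies the inequalities with head $u$ because its $u$-th coordinate is $z_u$. This contradicts the invariant.

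We may thus set $b_u:=\tau-1$. If $\tau=a_u$, we stop. Otherwise $S_{H\setminus\{u\}}$ has no solution in the new window, and we remove $u$ from $H$. Since $S_\emptyset$ has a solution in every window, the procedure stops before $H$ is empty. $\square$

**Proposition 4** *For every language $\Gamma$, the greatest fixpoint can be computed in polynomial time with an oracle for Window($\Gamma$).*

**Proof.** Start with the initial box $b$, which is safe, and repeat the following steps.

1. If some bound function is $-\infty$ at $b$, report that the fixpoint is empty.
2. For each wall $g\cdot z\ge\gamma$ that is true at $b$, let $s=g\cdot b-\lceil\gamma\rceil\ge0$ be its slack. Let $a_u$ be the maximum of $b_u-\lfloor s/\|g\|_1\rfloor$ over the true walls with $g_u>0$. Such a wall exists, thanks to the trivial rays. Every true wall holds throughout $[a,b]$, so this is a window.
3. If (1) has a solution in $[a,b]$, then $z^*$ lies in $[a,b]$. Find it by binary search on each coordinate and stop.
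4. Otherwise replace $b$ by the vector $b'$ of Lemma 5.

In step 4 we have $b'_u<a_u$. The slack $s$ of the wall that defined $a_u$ therefore falls by more than $s/\|g\|_1$. Slacks are integers of polynomial length and never increase, and $\|g\|_1$ is bounded. Each wall can thus play this role only polynomially many times before it becomes false. $\square$

**Lemma 6** *Let $\Gamma$ be switch-free. On a cell where $f_j$ is finite, it is the minimum of some of its pieces, and these can be found in polynomial time.*

**Proof.** On the cell the alive terms are fixed, so $f_j$ is continuous there by (3). The interior of the cell is dense in it: if $z$ is in the cell, then $z+\varepsilon\mathbf 1$ is interior for small $\varepsilon>0$.

A generic segment in the interior crosses the hyperplanes $L=L'$ one at a time. Near a crossing, $f_j$ is affine, or the minimum of two pieces, or the maximum of two pieces. A maximum with incomparable gradients would be a switch. A maximum with comparable gradients would put the crossing on the boundary of a wall, which does not meet the interior. Hence $f_j$ is concave on generic segments, and by continuity on the whole cell.

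It follows that $f_j$ is the minimum of those pieces that dominate it on the cell. For a given piece and given truth values of the walls, domination is a fixed first-order condition on $c$ over $(\mathbb R,+,<)$. By quantifier elimination, a bounded number of linear comparisons decides it. $\square$

For switch-free languages, Window($\Gamma$) is therefore an integer program. Its constraints are $a\le z\le b$ and inequalities $z_j\le L(z)$, where $L$ is a piece.

### 4.2 Unit Languages

**Proposition 5** *If $\Gamma$ is unit and switch-free, Window($\Gamma$) is in P.*

**Proof.** The inequalities have the form $z_j\le\sum_{m\in I}z_m+\gamma$, and we may round each $\gamma$ down. If $z$ is a real solution of the resulting system, then $\lceil z\rceil$ is an integer solution. So Linear Programming decides the problem, as in Proposition 2 of Bordeaux et al. (2011). $\square$

### 4.3 Single-Base Languages

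The integer programs that arise here are of the kind solved by de Vlas (2024). We include a proof for the bounded form that we need. Like de Vlas's algorithm, it merges consecutive constraints.

**Proposition 6** *If $\Gamma$ is single-base and switch-free, Window($\Gamma$) is in P.*

**Proof.** By Lemma 1, each inequality is an upper bound or has the form $z_v\le q^ez_u+\gamma$. The case $q=1$ is covered by Proposition 5, so let $q\ge2$. Merge the upper bounds into $b$, and reject if $a\le b$ then fails. After rounding constants and adding intermediate variables with large enough bounds, every inequality is an arc $u\to v$ stating $z_v\le\phi(z_u)$, where
$$\phi(t)=qt+\gamma,\qquad \phi(t)=t+\gamma,\qquad\text{or}\qquad\phi(t)=\lfloor(t+\gamma)/q\rfloor,$$
with $\gamma\in\mathbb Z$. We call these arcs *up*, *level* and *down*, and give them heights $+1$, $0$ and $-1$. Let $n$ be the number of variables, and let $K\ge1$ be least such that $q^K>\max_u(b_u-a_u)$.

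A walk from $u$ carries the value $b_u$ through the maps of its arcs. It is *failing* if it ends at some $v$ with a value below $a_v$. A failing walk proves infeasibility. If there is none, the least values carried to each variable form a solution.

*Shortcuts.* A walk is *balanced* if its height ends at 0 and is never negative. Since
$$\lfloor(qt+\gamma+d+\gamma')/q\rfloor=t+\lfloor(\gamma+d+\gamma')/q\rfloor,$$
the map of a balanced walk is a translation. Let $d_h(u,v)$ be the least translation among balanced walks from $u$ to $v$ whose height never exceeds $h$.

The matrix $d_h$ is obtained by a shortest-path computation. The graph consists of the level arcs and, for $h\ge1$, the arcs that the displayed formula produces from an up arc, an entry of $d_{h-1}$ and a down arc. A negative cycle proves infeasibility. Otherwise we obtain $d_K$, whose finite entries have polynomial length, and add the valid inequalities $z_v\le z_u+d_K(u,v)$.

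Call a walk a *block* if its greatest and least heights differ by at most $K$. A block consists of at most $K$ unmatched down arcs followed by at most $K$ unmatched up arcs, with balanced walks around and between them. With the shortcuts, at most $4K+1$ arcs carry a value at least as low.

We claim that an infeasible system has a failing walk made of at most $4n^2+4$ blocks. Given the claim, it suffices to run $(4n^2+4)(4K+1)$ rounds of ordinary propagation from $b$, and to test whether any value drops below $a$.

*Proof of the claim.* Take a failing walk with the least number $r$ of blocks, and a shortest one among these. Cut it greedily into maximal blocks, which gives $r$ blocks. Minimality has three consequences.

- No value exceeds the corresponding entry of $b$, or the walk could start there.
- No value before the last block is below the corresponding entry of $a$, or the walk could stop there.
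- If a variable is visited in blocks $i$ and $l\ge i+2$, the later value is strictly smaller. Otherwise we could delete the part in between and save a block.

In every block but the last, the extreme heights differ by exactly $K$. The block thus contains either a *climb* from its least height to its greatest, with map $q^Kt+\gamma$, or a *descent* from its greatest height to its least, with map $\lfloor(t+\gamma)/q^K\rfloor$.

Suppose that $r>4n^2+4$. Among the blocks $3,5,\dots,4n^2+3$, two blocks $i<l$ contain such subwalks of the same kind and with the same endpoints $u,v$.

If both are climbs, follow the walk to the start of the later climb, and then take the earlier one. The input is smaller by at least 1, so the result is at most $b_v-q^K<a_v$. This failing walk has at most $l+1<r$ blocks.

If both are descents, start from $b_u$ and take the later descent. The input rises by less than $q^K$, so the output rises by at most 1. The output is therefore at most the value at the end of the earlier descent. Continuing the original walk from that point gives a failing walk with at most $r-i+2<r$ blocks.

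Both cases contradict the choice of $r$. $\square$

Propositions 4, 5 and 6 prove part 1 of Theorem 1.

### 4.4 Equivalence with the Max-Atom Problem

Max-Atom asks whether a conjunction of inequalities $w\le\max(x,y)+c$ has an integer solution. We use the following known facts. The problem is polynomial-time equivalent to solving mean-payoff games (Atserias & Maneva, 2010). It is in NP ∩ coNP, and a satisfiable instance has a solution with values between 0 and the sum of all $|c|$ (Bezem et al., 2008).

**Proposition 7** *If $\Gamma$ is unit and single-base and has a switch, then Fix($\Gamma$) and Max-Atom are equivalent under polynomial-time Turing reductions.*

**Proof.** Given a Max-Atom instance, bound its variables as above. Replace each inequality by $w\le v+c$ and the rule $v\le\max(x,y)$, which Lemma 3 implements. A solution of the instance extends to a solution of this CSP. Conversely, the upper bounds of a nonempty fixpoint solve the instance.

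For the other direction, Proposition 4 leaves us with Window($\Gamma$). By Lemma 1, every piece is a constant or has the form $z_m+\gamma$, and we round these constants down. On a window the alive terms are fixed. Distributing the maximum over the minima in (3) turns each inequality of $S_H$ into a bounded number of inequalities $z_j\le\max(L_1,\dots,L_s)$.

Introduce a variable for the origin, and express the constants and the bounds $a,b$ relative to it. The system is now invariant under translation, so its feasibility is unchanged. With auxiliary variables it becomes a Max-Atom instance. $\square$

This proves part 2 and completes the proof of Theorem 1. A recent preprint gives a deterministic quasi-polynomial algorithm for mean-payoff games (OpenAI, 2026). Our proofs do not use it, but by Proposition 7 that bound carries over to every language of part 2.

## 5. Conclusion

We have classified integer bound(R) propagation for finite piecewise-linear languages that have arbitrary right-hand sides and contain $\pm x\pm y\ge c$. Only three complexities occur. Disjunction costs nothing unless it creates a switch, because each remaining change of regime happens once and can be located in polynomial time. A switch brings the complexity of mean-payoff games, and it brings NP-completeness as soon as the language can also multiply a bound.

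Three extensions remain open. The first concerns templates whose right-hand sides are fixed or tied together. Our algorithms apply to them, but the hardness proofs may not. The second is the tractable side for bound(Z) consistency. The third concerns global constraints of unbounded arity, for which the number of walls can be exponential.
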